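# Extreme Compressive Sampling for Spectral Moments: Independent, Shared and Adaptive Projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose each sample from a $d$-dimensional Gaussian is seen only through an $m$-dimensional projection. For estimating the covariance $\Sigma$, independent random projections are known to be rate-optimal, at a cost of $d^2/m^2$ in sample size, while a shared projection is inconsistent. This paper asks what compression costs when only the eigenvalues are wanted. For every $k\ge2$ and $1\le m\le d$, the sample complexity of estimating $d^{-1}\operatorname{tr}\Sigma^k$ to error $\epsilon$ is determined, up to constants depending only on $k$, for three classes of measurements. Relative to the uncompressed complexity $r=\epsilon^{-2/k}d^{1-2/k}$, independent projections cost a factor $d^2/m^2$, the best non-adaptive projections cost $(d/m)\max(1,r/m)$, and the best adaptive projections cost $(d/m)\max(1,r/m)^{1/(k-1)}$. In particular, once $m\gtrsim r$, a single shared projection is optimal even among adaptive schemes. Consequences for estimating the whole spectrum are also given.

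## 1 Introduction

Many questions about a covariance matrix concern only its eigenvalues. Examples are whether the data are spherical, what their effective dimension is, and how many principal components are worth keeping. The basic statistics for these questions are the *spectral moments* $\mu_k=d^{-1}\operatorname{tr}\Sigma^k$. From fully observed vectors, $\mu_k$ can be estimated with about $d^{1-2/k}$ samples, fewer than are needed for $\Sigma$ itself [10].

Azizyan, Krishnamurthy and Singh [2] studied covariance estimation when each sample is compressed to $m$ dimensions. They showed that a fresh random projection for each sample leaves an effective sample size of $nm^2/d^2$, whereas reusing one projection makes consistent estimation impossible. We ask which of these conclusions survive when the eigenvectors are of no interest.

The answer is the following table, where $r=\epsilon^{-2/k}d^{1-2/k}$. Each entry is both an upper and a lower bound, with no logarithmic gap.

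| Projections | Samples needed for $\mu_k$ | $k=3$, $m=1$, fixed $\epsilon$ |
|---|---|---|
| Independent and uniform | $r\,d^2/m^2$ | $d^{7/3}$ |
| Best non-adaptive | $r\,(d/m)\max(1,r/m)$ | $d^{5/3}$ |
| Best adaptive | $r\,(d/m)\max(1,r/m)^{1/(k-1)}$ | $d^{3/2}$ |

In the first part of the paper we build estimators attaining these rates. The best non-adaptive scheme lies between the two considered in [2]: it draws independent projections inside one shared subspace, of dimension about $\max(m,r)$. The adaptive scheme is a noisy power iteration with $k$ rounds.

The second part, which is the main contribution, proves the lower bounds. We compare two random covariances, each a Gaussian matrix plus many weak spikes, and exchange the spikes one at a time. It then suffices to show that the acceptance probability of a test is nearly a polynomial of degree less than $k$ in the strength of one spike.

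For adaptive tests this takes two steps. First, conditioning on the spike direction is too lossy when $m$ is large, so we control the likelihood in a weighted Hermite norm in which every measurement acts as a small multiplier. Second, we simulate each compressed sample by a short autoregression that is linear in $\Sigma$. A Poincaré inequality for adaptive linear observations then applies, and it produces the exponent $1/(k-1)$.

Section 2 discusses related work and Section 3 defines the estimators. Sections 4 and 5 state the upper and lower bounds, Section 6 proves them, and Section 7 concludes. Three technical lemmas are proved in the appendix.

### 1.1 Setup

Let $x_1,x_2,\dots$ be independent $\mathcal N(0,\Sigma)$ vectors in $\mathbb R^d$, with $0\preceq\Sigma\preceq I$. We observe $(A_t,A_t^\top x_t)$, where $A_t\in\mathbb R^{d\times m}$ has orthonormal columns, and write $\Phi_t=A_tA_t^\top$. Any $m$ linear functionals of $x_t$ can be obtained this way. A design is

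- *independent* if the $A_t$ are i.i.d. uniform, as in [2];
- *non-adaptive* if $(A_t)$ has any joint law that is independent of the data;
- *adaptive* if $A_t$ may depend on earlier observations and on auxiliary randomness.

Fix $k\ge2$. An estimator is *accurate* if $\mathbb P(|\hat\mu-\mu_k|\le\epsilon)\ge3/4$ for every $\Sigma$. Let $n_{\rm ind},n_{\rm na},n_{\rm ad}$ be the least sample sizes at which an accurate estimator exists in the three classes.

Constants $c,C$ depend only on $k$. We assume $d^{-1/3}\le\epsilon\le\epsilon_0$ for a sufficiently small $\epsilon_0=\epsilon_0(k)$, which in particular makes $d$ large. Then
$$1\le r\le d^{1-4/(3k)},\qquad (r/d)^{k/2}=1/(\epsilon d).\tag{1}$$
We write $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $\|\cdot\|$ for the Euclidean norm of a vector or tensor. The space $\mathbb S^d$ of symmetric matrices carries the Frobenius inner product.

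## 2 Related Work

The observation model and the de-biased back-projection estimator are from [2]. Saad-Falcon, Ancelin and Romberg [17] study the leading eigenvector with two measurements per sample, and separate the adaptive rate $d^2$ from a non-adaptive lower bound $d^3$. The hard instances for such problems can all share one spectrum, so they give no lower bound for ours.

Without compression, Kong and Valiant [10] estimate $\mu_k$ to constant relative error from $O(d^{1-2/k})$ samples, and deduce optimality from [13]. They allow non-Gaussian data and unbounded spectra, which we do not. Khetan and Oh [9] estimate spectral moments of a fixed matrix from a random subset of its entries. We know of no earlier minimax rates for spectral moments from compressed samples.

The closest techniques come from sketching, where linear functionals of the matrix itself are observed without noise. Li, Nguyen and Woodruff [13] estimate $\operatorname{tr}\Sigma^k$ from a bilinear sketch of size $d^{2-4/k}$. Braverman et al. [4] give a simpler product estimator, and a multi-pass algorithm using $d^{1-1/(k-1)}$ words. Our non-adaptive and adaptive estimators are sample-based versions of these two constructions, and at $m=1$ our exponents are theirs plus one. Li and Woodruff [14] prove a $d^{2-4/k}$ lower bound for non-adaptive linear sketches by hiding one large spike in a Gaussian matrix. We borrow their Gaussian background and truncated second moment. These results do not address adaptive lower bounds or the dependence on $m$.

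Analogous questions have recently been studied for quantum states, for the spectrum [3, 7] and for the role of adaptivity in estimating moments [15]. The measurement model and the rates there are different. That shared randomness can help with testing, while being useless for estimation, is known in distributed inference [1].

Our proofs also use moment-matched priors [12], Lindeberg's replacement method, and Hermite expansions of likelihood ratios [11]. Lemma 13 adapts the martingale proof of the Gaussian Poincaré inequality (see [5]).

## 3 The Moment Estimators

Call a random matrix $Y$ a *$v$-estimate* of $M$ if $\mathbb EY=M$ and $\operatorname{Var}\langle Y,Z\rangle\le v\|Z\|_F^2$ for all $Z$. A *sketch of width $w$* is a matrix $R=GG^\top$, where $G\in\mathbb R^{d\times w}$ has i.i.d. $\mathcal N(0,1/w)$ entries. It is a $(2/w)$-estimate of $I$, and $\mathbb ER^2\preceq(1+2d/w)I$.

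We use two building blocks. The first is the estimator of [2]. Let $\mathcal M(X)=\mathbb E\,\Phi X\Phi$ for a uniform projection $\Phi$. By [2, Proposition 1], $\mathcal M$ multiplies $I$ by $m/d$ and traceless symmetric matrices by
$$\frac{m(md+d-2)}{d(d+2)(d-1)}\in\Big[\frac{m^2}{d^2},\frac{2m^2}{d^2}\Big].\tag{2}$$
The estimator is $\hat\Sigma=\frac1n\sum_t\mathcal M^{-1}(\Phi_tx_tx_t^\top\Phi_t)$.

The second block approximates $\Sigma U$ for a given $U\in\mathbb R^{d\times b}$, where $b=\max(1,\lfloor m/2\rfloor)$. Let $R_t$ be independent sketches of width $b$ and $z_t$ independent uniform unit vectors. Set $\mathsf P(0)=0$ and
$$\mathsf P(U)=\frac1n\sum_tR_tx_tx_t^\top U\quad(m\ge2),\qquad
\mathsf P(u)=\frac{d\|u\|}{2n}\sum_t\Big\langle\frac u{\|u\|}+z_t,x_t\Big\rangle^2z_t\quad(m=1).$$
Each summand uses at most $m$ linear functionals of $x_t$.

**Proposition 1 (Building blocks).** *$\hat\Sigma$ is a $\frac{Cd^2}{nm^2}$-estimate of $\Sigma$. Moreover, $\mathbb E\,\mathsf P(U)=\Sigma U$ and $\operatorname{Var}\langle\mathsf P(U),Z\rangle\le\frac{Cd}{nm}\|ZU^\top\|_F^2$ for all $Z$.*

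Each of the following estimators uses $k$ disjoint batches of $n$ samples.

**Independent.** Compute $\hat\Sigma_i$ from batch $i$ and return $\hat\mu_{\rm ind}=d^{-1}\operatorname{tr}(\hat\Sigma_1\cdots\hat\Sigma_k)$.

**Non-adaptive.** Draw independent sketches $R_1,\dots,R_k$ of width $w$. Choose a subspace $V$ of dimension $p=\min(d,\max(m,kw))$ containing their ranges. Compute $\hat\Sigma_i$ from batch $i$, treating $V$ as the ambient space. Return $\hat\mu_{\rm na}=d^{-1}\operatorname{tr}(R_1\hat\Sigma_1\cdots R_k\hat\Sigma_k)$.

**Adaptive.** Draw a uniform orthonormal $U_0\in\mathbb R^{d\times b}$, and use batch $i<k$ to form $U_i=\mathsf P(U_{i-1})$. From the last batch return
$$\hat\mu_{\rm ad}=\frac1{nb}\sum_t\langle U_0^\top x_t,U_{k-1}^\top x_t\rangle .$$
If $m=1$, replace the summand by $\frac12\varsigma_t\|U_{k-1}\|\,\langle U_{k-1}/\|U_{k-1}\|+\varsigma_tU_0,x_t\rangle^2$, with independent random signs $\varsigma_t$.

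## 4 Upper Bounds and Consequences

**Theorem 2 (Variance bounds).** *For every $k\ge1$ the three estimators are unbiased, and*
$$\begin{aligned}
\operatorname{Var}\hat\mu_{\rm ind}&\le\frac1{d^2}\Big(1+\frac{Cd^3}{nm^2}\Big)^k,\\
\operatorname{Var}\hat\mu_{\rm na}&\le\frac1{d^2}\Big(1+\frac{2d}w\Big)^k\Big(1+\frac{Cdp^2}{nm^2}\Big)^k,\\
\operatorname{Var}\hat\mu_{\rm ad}&\le\frac C{m\min(n,d)}\Big(1+\frac{d^2}{nm}\Big)^{k-1}.
\end{aligned}$$

**Corollary 3 (Upper bounds).** *For all $1\le m\le d$,*
$$n_{\rm ind}\le C\frac{rd^2}{m^2},\qquad n_{\rm na}\le C\frac{rd}m\max\Big(1,\frac rm\Big),\qquad n_{\rm ad}\le C\frac{rd}m\max\Big(1,\frac rm\Big)^{\frac1{k-1}}.$$
*If $m\ge Cr$, the last two bounds are attained with the same projection for every sample.*

Section 5 shows that all three bounds are sharp. We make three remarks.

1. The effective sample size $nm^2/d^2$ of [2] remains correct for independent projections. That design is, however, suboptimal by a factor of order $d/\max(m,r)$.
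2. A shared projection is inconsistent for $\Sigma$, but it is optimal for $\mu_k$ once $m\ge Cr$.
3. Adaptivity improves the rate exactly when $k\ge3$ and $m\ll r$. Using more than $k$ rounds never improves it further.

### 4.1 Guarantees for Spectrum Estimation

Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\Sigma$, and measure loss by $d^{-1}\sum_i|\hat\lambda_i-\lambda_i|$.

**Corollary 4 (Spectrum estimation).** *For every $\delta>0$ there is $a>0$ such that, for all large $d$ and all $m$, loss at most $\delta$ is achieved with probability $3/4$ by each of the following:*

- *$d^{3-a}/m^2$ independent projections;*
- *$d^{2-a}/m$ adaptive projections;*
- *$O_\delta(d)$ samples under one shared projection, provided $m\ge d^{1-a}$.*

*Conversely, for every $a>0$ there is $\delta>0$ such that, for all large $d$ and all $m$, neither $d^{3-a}/m^2$ non-adaptive nor $d^{2-a}/m$ adaptive projections suffice.*

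### 4.2 Consequences for Distributed Estimation

In the sensor network of [2], sensor $t$ measures $x_t$ and reports to a fusion center. Our three designs correspond to sensors that randomize privately, sensors that share a random seed, and sensors that receive feedback. The table gives the value of each resource for estimating a moment. Feedback is useful only to sensors that take fewer than about $r$ measurements, and $k-1$ broadcasts are then enough.

## 5 Lower Bounds

**Theorem 5 (Non-adaptive lower bounds).** *For all $1\le m\le d$,*
$$n_{\rm ind}\ge c\,\frac{rd^2}{m^2},\qquad n_{\rm na}\ge c\,\frac{rd}m\max\Big(1,\frac rm\Big).$$

Both bounds come from one quantity. For a fixed design, define the operator $\mathcal I(X)=\sum_{t\le n}\Phi_tX\Phi_t$ on $\mathbb S^d$, and set
$$\rho^2=\frac{nm^2+\operatorname{tr}\big[\min(\mathcal I,d)^2\big]}{d^4},\tag{3}$$
where the minimum is applied to the eigenvalues. We show that accuracy requires $\rho\gtrsim r/d$.

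The trace of $\mathcal I$ is the same for all designs, so the square in (3) rewards measuring the same directions repeatedly. The reward stops at $d$ repetitions, where sampling noise falls below the fluctuations caused by the unknown eigenvectors. This explains why the optimum is a shared subspace of intermediate dimension.

**Theorem 6 (Adaptive lower bound).** *For all $1\le m\le d$,*
$$n_{\rm ad}\ge c\,\frac{rd}m\max\Big(1,\frac rm\Big)^{\frac1{k-1}}.$$

Both theorems hold even if the estimator need only succeed when $\frac14I\preceq\Sigma\preceq\frac34I$.

## 6 Proofs

### 6.1 Preliminary Tools

We use the following standard facts [6, 8, 16].

**Fact 7.**

1. *(Poincaré.)* For a standard Gaussian vector, $\operatorname{Var}f\le\mathbb E\|\nabla f\|^2$. For a uniform $d\times m$ orthonormal frame with $m<d$, $\operatorname{Var}f\le(C/d)\,\mathbb E\|\nabla f\|_F^2$.
2. *(Hypercontractivity.)* A vector-valued polynomial $F$ of degree $a$ in Gaussian variables satisfies $\|F\|_{L^q}\le(q-1)^{a/2}\|F\|_{L^2}$ for $q\ge2$. If $a=2$, the subexponential norm of $\|F\|$ is at most $C\|F\|_{L^2}$.
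3. *(Norms.)* If $W$ is a standard Gaussian vector of $\mathbb S^p$, then $\mathbb P(\|W\|_2>\sqrt{2p}+t)\le2e^{-t^2/2}$. By Anderson's inequality, the same holds for centered Gaussians of smaller covariance. A $d\times d$ standard Gaussian matrix has norm at most $3\sqrt d$ with probability at least $1-e^{-d/2}$.
4. *(Mean shifts.)* Let $\eta_i(w;u)$ be the coefficient of $s^i$ in $\exp(s\langle w,u\rangle-s^2\|u\|^2/2)$. Then $\nabla_w\eta_i=u\,\eta_{i-1}$. For standard Gaussian $W$, we have $\mathbb E\,\eta_i(W;u)\eta_i(W;u')=\langle u,u'\rangle^i/i!$, and $\mathbb E\,\eta_i(W;u)=0$ for $i\ge1$.
5. *(Covariance shifts.)* Let $\ell_D$ be the density of $\mathcal N(0,I+D)$ relative to $\mathcal N(0,I)$. If $\|D\|_2<1$, then $\ell_D=\sum_{i\ge0}\Lambda_i(D^{\otimes i})$, where $\Lambda_i(X)=\langle H_{2i},X\rangle/(2^ii!)$ and $H_{2i}$ is the Hermite tensor. The maps $\Lambda_i$ have orthogonal ranges in $L^2(\mathcal N(0,I))$, and $\mathbb E\Lambda_i(X)^2\le4^{-i}\binom{2i}i\|X\|^2\le\|X\|^2$.

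### 6.2 Proof of Proposition 1

It suffices to take $n=1$. For the first claim we may assume $Z$ is symmetric. With $X=\mathcal M^{-1}Z$ we have $\langle\hat\Sigma,Z\rangle=x^\top\Phi X\Phi x$. By (2), its expected variance given $\Phi$ is at most
$$2\,\mathbb E\|\Phi X\Phi\|_F^2=2\langle Z,\mathcal M^{-1}Z\rangle\le2(d/m)^2\|Z\|_F^2.$$
Its conditional mean is $f(A)=\operatorname{tr}(A^\top XA\,A^\top\Sigma A)$, which is constant if $m=d$. Otherwise, $\|\nabla f\|_F\le4\|XA\|_F$ and Fact 7.1 give
$$\operatorname{Var}f\le Cmd^{-2}\|X\|_F^2\le Cd^2m^{-3}\|Z\|_F^2.$$

For the second claim, unbiasedness follows by averaging over $R$ or $z$ first. If $m\ge2$, put $X=ZU^\top$, so that $\langle\mathsf P(U),Z\rangle=\langle R,Xxx^\top\rangle$. Conditioning on $x$ bounds the variance by
$$\tfrac2b\,\mathbb E\|Xx\|^2\|x\|^2+\operatorname{Var}(x^\top Xx)\le(6d/b+2)\|X\|_F^2.$$
If $m=1$, the measured value has fourth moment at most $48$ given $z$. Hence $\mathbb E\langle\mathsf P(u),Z\rangle^2\le12d\|u\|^2\|Z\|^2$. ∎

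### 6.3 Upper Bounds

**Proof of Theorem 2.** Let $Y_1,\dots,Y_k$ be independent $v$-estimates and let $M_1,\dots,M_k$ be fixed matrices. For nonempty $S\subseteq[k]$, delete the $Y_i$ with $i\in S$ from the cyclic word $M_1Y_1\cdots M_kY_k$, and replace the other $Y_i$ by their means. This leaves $|S|$ matrix products, which we call arcs. We claim that
$$\operatorname{Var}\operatorname{tr}(M_1Y_1\cdots M_kY_k)\le\sum_{S\ne\emptyset}v^{|S|}\prod_{\text{arcs }F}\|F\|_F^2.\tag{4}$$
Indeed, writing each $Y_i$ as its mean plus a centered part gives uncorrelated terms indexed by $S$. Term $S$ is a linear functional of $\bigotimes_{i\in S}(Y_i-\mathbb EY_i)$, whose covariance operator has norm at most $v^{|S|}$. Its coefficient tensor is the tensor product of the arcs, with indices permuted.

For $\hat\mu_{\rm ind}$, each arc is a power of $\Sigma$, so $\|F\|_F^2\le d$ and (4) is at most $(1+vd)^k$.

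For $\hat\mu_{\rm na}$, the mean given the sketches and $V$ is $d^{-1}\operatorname{tr}(R_1\Sigma\cdots R_k\Sigma)$. This has expectation $\mu_k$ and, by (4), variance at most $d^{-2}(1+2d/w)^k$. For the conditional variance, apply (4) with $v=Cp^2/(nm^2)$. The arcs have the form $R_i\Sigma R_{i+1}\cdots\Sigma R_{i'}$ and are independent. An arc containing $a$ sketches has $\mathbb E\|F\|_F^2\le d(1+2d/w)^a$. So the expected conditional variance is at most $d^{-2}(1+2d/w)^k((1+vd)^k-1)$. Adding the two bounds gives the claim.

For $\hat\mu_{\rm ad}$, sum Proposition 1 over the matrix units $Z$ to get $\mathbb E\|U_i\|_F^2\le b(1+Cd^2/(nm))^i$. The variables $b^{-1}\langle\Sigma^{k-i}U_0,U_i\rangle$ for $0\le i<k$, followed by $\hat\mu_{\rm ad}$, form a martingale with mean $\mu_k$. Its first term has variance at most $C/(md)$ by Fact 7.1. For $1\le i<k$, increment $i$ has variance at most
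$$\frac{Cd}{nmb^2}\,\mathbb E\|U_{i-1}\|_F^2\le\frac C{md}\Big(1+\frac{d^2}{nm}\Big)^i.$$
The last increment has variance at most $C\,\mathbb E\|U_{k-1}\|_F^2/(nb^2)$. Summing completes the proof. ∎

**Proof of Corollary 3.** By Chebyshev's inequality we need variance at most $\epsilon^2/4=d^{k-2}/(4r^k)$. Let $C_1$ be a large constant.

For $\hat\mu_{\rm ind}$, take $n\ge C_1rd^2/m^2$.

For $\hat\mu_{\rm na}$, take $w=\max(\lfloor m/k\rfloor,\lceil C_1r\rceil)$ and $n\ge C_1rdw/m^2$. Then $w\le d$ and $p\le2kw$, so the variance is at most $d^{-2}(Cd/(C_1r))^k$. If $m\ge k\lceil C_1r\rceil$, then $p=m$ and every $\Phi_t$ is the projection onto $V$.

For $m\ge r$, use $n_{\rm ad}\le n_{\rm na}$. For $m<r$, take $n\ge C_1(rd/m)(r/m)^{1/(k-1)}\ge d$. This gives $\operatorname{Var}\hat\mu_{\rm ad}\le C/d+C\epsilon^2/C_1$. ∎

**Proof of Corollary 4.** By [10, Proposition 1], two distributions on $[-1,1]$ whose first $k$ moments differ by at most $2\epsilon$ are within $C'/k+C'3^k\sqrt k\,\epsilon$ in Wasserstein distance, where $C'$ is absolute. For spectral distributions, this distance is our loss. Choose $k$, and then $\epsilon$, to make it at most $\delta$. Estimate $\mu_1,\dots,\mu_k$, and return any sorted vector in $[0,1]^d$ whose moments are within $\epsilon$ of the estimates.

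By Theorem 2, all $k$ variances tend to zero with batches of size $d^{3-1/k}/m^2$ in the independent case and $d^{2-1/k}/m$ in the adaptive case. They also tend to zero if $m\ge d^{1-1/k}$, using $w=\lfloor m/k\rfloor$, one subspace $V$ of dimension $m$ for all moments, and batches of size $d$. So $a=1/(2k)$ works.

Conversely, loss $\delta$ gives error at most $k\delta$ for $\mu_k$. Apply Theorems 5 and 6 with $k>4/a$. ∎

### 6.4 Lower Bounds

Let $W$ be a standard Gaussian vector of $\mathbb S^d$, let $g\sim\mathcal N(0,I_d)$ be independent of it, and put
$$\sigma=\frac1{30\sqrt d},\qquad s_0=10^{-3},\qquad\Delta=\Delta(g)=\frac{gg^\top-I}d.$$
As a vector of $\mathbb S^d$, $\Delta$ is centered, with covariance $2/d^2$ times the identity. With probability at least $1-e^{-cd}$, we have $\|\sigma W\|_2\le0.1$ and $\|\Delta\|_F\le2$.

A *test* is a design together with a decision rule $\phi\in[0,1]$. Let $\psi(\Sigma)$ be its acceptance probability, set to zero unless $\Sigma\succ0$. Call $B$ *admissible* if $0.4I\preceq B\preceq0.6I$, and define
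$$h_B(s)=\mathbb E\,\psi(B+\sigma W+s\Delta).$$
The test is *$\delta$-flat* if, for every admissible $B$, the function $h_B$ is uniformly within $\delta$ on $[0,s_0]$ of a polynomial of degree less than $k$.

**Lemma 8 (Reduction to one spike).** *There are priors $\pi_0,\pi_1$ with the following properties, where the advantage of a test is $|\mathbb E_{\pi_1}\psi-\mathbb E_{\pi_0}\psi|$.*

*(a) An accurate estimator yields a test, with the same design, of advantage at least $0.4$.*

*(b) A $\delta$-flat test has advantage at most $C\epsilon d\,\delta+0.1$.*

*Proof.* Let $\nu_0$ and $\nu_1$ put mass $2^{1-k}\binom ki$ at $is_0/k$, for even and odd $i\in\{0,\dots,k\}$ respectively. Their moments agree below order $k$, and their $k$th moments differ by $2^{1-k}k!(s_0/k)^k$. Under $\pi_a$, let
$$\Sigma=\tfrac12I+\sigma W+\sum_{i=1}^Ns_i\Delta(g_i),\qquad s_i\sim\nu_a,\quad N=\lceil C_0\epsilon d\rceil\le d,$$
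with all variables independent. By Fact 7.3, with probability at least $1-e^{-d/2}$ every sum of a subset of the spikes has spectral norm at most $9s_0$.

Change the laws of the $s_i$ one at a time. At each step, condition on the other spikes and absorb them into $B$. For a $\delta$-flat test, the step changes $\mathbb E\psi$ by at most $2\delta+e^{-d/2}$. This proves (b).

Now apply the same replacement to $\operatorname{tr}\Sigma^k$. For any $X$, the function $\mathbb E_g\operatorname{tr}(X+s\Delta)^k$ is a polynomial of degree $k$ in $s$, with leading coefficient
$$\mathbb E\operatorname{tr}\Delta^k=d^{-k}\big[\mathbb E(\|g\|^2-1)^k+(-1)^k(d-1)\big]=1+o(1).$$
Every step therefore contributes the same amount. The prior means of $\mu_k$ differ by at least $cN/d$, which exceeds $4\epsilon$ for large $C_0$.

The quantity $\|\Sigma\|_2$ and the nuclear norm of each spike have bounded moments of every fixed order. So resampling one spike changes $\operatorname{tr}\Sigma^k$ by $O(1)$ in $L^2$. The same holds for $W$, by Fact 7.1, since the gradient is $k\sigma\Sigma^{k-1}$. The Efron–Stein inequality gives $\operatorname{Var}\mu_k\le CN/d^2=o(\epsilon^2)$.

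Finally, $\frac14I\preceq\Sigma\preceq\frac34I$ with probability $1-o(1)$. Thresholding an accurate estimator midway between the two means gives advantage $1/2-o(1)$. ∎

The next three lemmas establish flatness. They are proved in the appendix.

**Lemma 9 (Fixed designs).** *If $nm^2\le d^{3-1/k}$, then every test with a fixed design is $C(\rho^{k/2}+d^{-2})$-flat, with $\rho$ as in (3).*

**Lemma 10 (Adaptive expansion).** *Suppose $\theta:=nm/d^2\le d^{-1/(3k)}$. For every adaptive test and admissible $B$ there are numbers $h_0,h_1,\dots$ such that, for $1\le l\le12k$ and $0\le s\le s_0$,*
$$\Big|h_B(s)-\sum_{j<l}h_js^j\Big|\le C(s^2\theta)^{l/2}+e^{-c\log^2d}.$$

**Lemma 11 (Gain from the background).** *If, in addition, $m\le\min(n,r)$, then for $1\le j<12k$,*
$$|h_j|\le C\sqrt{m/d}\;\theta^{(j-1)/2}+Cd^{-2}.$$

In the following proofs, $c_1>0$ is a sufficiently small constant.

**Proof of Theorem 5.** All sample sizes considered satisfy $nm^2\le rd^2\le d^{3-1/k}$. Condition on the design. By (1) and Lemmas 8 and 9, the conditional advantage of any test is at most $C(\rho d/r)^{k/2}+0.2$.

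The operator $\mathcal I$ is a sum of $n$ orthogonal projections, each of rank at most $m^2$. Hence every design has
$$\rho^2\le2nm^2\min(n,d)/d^4.$$
If $n\le c_1rd/m$ or $n\le c_1r^2d/m^2$, then $\rho^2\le2c_1(r/d)^2$, and the advantage is below $0.4$. Lemma 8(a) gives the bound on $n_{\rm na}$.

For the independent design, (2) gives
$$\mathbb E\operatorname{tr}\mathcal I^2\le nm^2+n^2\operatorname{tr}\mathcal M^2\le nm^2+5n^2m^4/d^2.$$
If $n\le c_1rd^2/m^2$, then $\mathbb E\rho^2\le7c_1(r/d)^2$. So $\rho^2\le70c_1(r/d)^2$ with probability at least $0.9$, and the advantage is again below $0.4$. ∎

**Proof of Theorem 6.** If $n\le c_1rd/m$, then $\theta\le c_1r/d$. By Lemma 10 with $l=k$, every test is $\delta$-flat with $\epsilon d\,\delta\le Cc_1^{k/2}+o(1)$. Lemma 8 then rules out an accurate estimator. This settles the case $m\ge r$.

For $m<r$, let $n=\lfloor c_1(rd/m)(r/m)^{1/(k-1)}\rfloor$. Then $n\ge\lfloor c_1d\rfloor\ge m$, and
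$$\theta^{k-1}\le\frac{c_1^{k-1}}{\epsilon^2md}\le d^{-1/3}.$$
Apply Lemma 10 with $l=12k$, so that the remainder is $O(d^{-2})$. Bound the terms of degrees $k,\dots,12k-1$ by Lemma 11. Every test is then $\delta$-flat with
$$\epsilon d\,\delta\le C\epsilon\sqrt{md}\,\theta^{(k-1)/2}+C/d\le Cc_1^{(k-1)/2}+o(1),$$
and Lemma 8 completes the proof. ∎

## 7 Conclusions

We determined the sample complexity of each spectral moment under independent, non-adaptive and adaptive compression, for every compression dimension. Estimating the covariance requires measurements spread over all directions, whereas estimating a moment rewards concentrating them. Doing so lowers the price of compression from $d^2/m^2$ to $d/m$ once $m\gtrsim r$.

Our results assume Gaussian data, a bounded spectrum, fixed $k$ and $\epsilon\ge d^{-1/3}$. We have not treated finer accuracies or the distribution-free setting of [2].

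## References

[1] J. Acharya, C. Canonne and H. Tyagi. Inference under information constraints I: Lower bounds from chi-square contraction. *IEEE Trans. Inform. Theory*, 2020.

[2] M. Azizyan, A. Krishnamurthy and A. Singh. Extreme compressive sampling for covariance estimation. *IEEE Trans. Inform. Theory*, 2018. arXiv:1506.00898.

[3] A. Bakshi, A. V. Singh and X. Tan. Optimal spectrum estimation. arXiv:2609.30171.

[4] V. Braverman, S. Chestnut, R. Krauthgamer, Y. Li, D. Woodruff and L. Yang. Matrix norms in data streams: Faster, multi-pass and row-order. *ICML*, 2018.

[5] M. Capitaine, E. Hsu and M. Ledoux. Martingale representation and a simple proof of logarithmic Sobolev inequalities on path spaces. *Electron. Commun. Probab.*, 1997.

[6] K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.

[7] M. Fanizza, R. O'Donnell and C. Wadhwa. Spectrum estimation is almost as hard as tomography. arXiv:2607.29680.

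[8] S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

[9] A. Khetan and S. Oh. Spectrum estimation from a few entries. arXiv:1703.06327.

[10] W. Kong and G. Valiant. Spectrum estimation from samples. *Ann. Statist.*, 2017.

[11] D. Kunisky, A. Wein and A. Bandeira. Notes on computational hardness of hypothesis testing: Predictions using the low-degree likelihood ratio. arXiv:1907.11636.

[12] O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 1999.

[13] Y. Li, H. Nguyen and D. Woodruff. On sketching matrix norms and the top singular vector. *SODA*, 2014.

[14] Y. Li and D. Woodruff. Tight bounds for sketching the operator norm, Schatten norms, and subspace embeddings. *APPROX/RANDOM*, 2016.

[15] Z. Liu. Optimal single-copy estimation of quantum state moments: The power of adaptivity. arXiv:2609.37781.

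[16] E. Meckes. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press, 2019.

[17] A. Saad-Falcon, B. Ancelin and J. Romberg. Global convergence of adaptive sensing for principal eigenvector estimation. arXiv:2505.10882.

## Appendix A: Proofs of Technical Lemmas

### A.1 Proof of Lemma 9

We move the heavily measured part of the spike into $W$. Let $\mathcal P$ be the spectral projection of $\mathcal I$ onto eigenvalues larger than $d$. Put
$$u=\mathcal P\Delta/\sigma,\qquad\delta_t=A_t^\top(\Delta-\mathcal P\Delta)A_t,\qquad\mathcal Q=\sigma^{-2}\mathcal P+16\,\mathcal I(\mathrm{Id}-\mathcal P).$$
Then $0\preceq\mathcal Q\preceq900\min(\mathcal I,d)$. Also $\rho^2\le2nm^2/d^3\le2d^{-1/k}$.

Let $\mathcal G$ be the set of $g$ such that
$$\|\Delta\|_F\le2,\qquad\|\mathcal Q\Delta\|_F\le d\rho\log^2d,\qquad\max_t\|\delta_t\|_F\le(m/d)\log^2d.$$
Since $\mathbb E\|\mathcal Q\Delta\|_F^2\le Cd^2\rho^2$ and $\mathbb E\|\delta_t\|_F^2\le2m^2/d^2$, Fact 7.2 gives $\mathbb P(\mathcal G^c)\le d^{-2}$.

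**Expansion.** Reveal $W'=W+su$ along with the data. The covariance is $B+\sigma W'+s(\Delta-\mathcal P\Delta)$. The event $\Omega=\{B+\sigma W'\succeq I/4\}$ holds whenever $g\in\mathcal G$ and $\|\sigma W\|_2\le0.1$. On $\Omega$, define
$$C_t=A_t^\top(B+\sigma W')A_t,\qquad e_t=C_t^{-1/2}A_t^\top x_t,\qquad D_t=C_t^{-1/2}\delta_tC_t^{-1/2}.$$
For $g\in\mathcal G$, the likelihood ratio of $W'$ and the data, relative to $s=0$, is
$$L=e^{s\langle W',u\rangle-s^2\|u\|^2/2}\prod_t\ell_{sD_t}(e_t).$$
Writing $\mathbb E_0$ for expectation at $s=0$, we obtain $h_B(s)=\mathbb E_0[\phi\,1_\Omega\,\mathbb E_g1_{\mathcal G}L]+O(d^{-2})$. By Fact 7, the coefficient of $s^j$ in $\mathbb E_g1_{\mathcal G}L$ is
$$\bar L_j=\sum_{i_0+\dots+i_n=j}\mathbb E_g\Big[1_{\mathcal G}\,\eta_{i_0}(W';u)\prod_t\Lambda_{i_t}(D_t^{\otimes i_t})(e_t)\Big].$$

Given $W'$, the summands are orthogonal. The linear map $\delta_t\mapsto D_t$ has norm at most $4$ and does not depend on $g$. So each summand has conditional second moment at most
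$$16^{j-i_0}\Big\|\mathbb E_g\Big[1_{\mathcal G}\,\eta_{i_0}(W';u)\bigotimes_t\delta_t^{\otimes i_t}\Big]\Big\|^2.$$
Expand the square using an independent copy $g'$, and integrate over all $W'$. With $\omega_0=\langle u,u'\rangle$ and $\omega_t=16\langle\delta_t,\delta_t'\rangle$, this gives $\mathbb E_01_\Omega\bar L_j^2\le a_j$, where
$$\sum_ja_jz^j=\mathbb E\big[1_{\mathcal G}(g)1_{\mathcal G}(g')F(z)\big],\qquad F(z)=e^{z\omega_0}\prod_{t\ge1}(1-z\omega_t)^{-1}.$$

**Low degrees.** Put $\omega=\sum_{t\ge0}\omega_t=\langle\Delta,\mathcal Q\Delta'\rangle$ and $Y^2=\omega^2+\sum_{t\ge1}\omega_t^2$. The coefficient of $z^q$ in $\log F$ has absolute value at most $Y^q/q$. Comparing with $(1-zY)^{-1}$, the coefficient of $z^j$ in $F$ has absolute value at most $Y^j$.

Now $Y$ is the norm of a polynomial of degree four, and $\mathbb EY^2\le C(\operatorname{tr}\mathcal Q^2+nm^2)/d^4\le C\rho^2$. Fact 7.2 gives $a_j\le(Cj^2\rho)^j$. Since $\rho$ is polynomially small in $d$,
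$$\sum_{k\le j\le\log d}\sqrt{a_j}\le C\rho^{k/2}.$$

**High degrees.** For $g,g'\in\mathcal G$ and $t\ge1$, we have $|\omega_t|\le\min(64,16m^2d^{-2}\log^4d)$. Using $(1-x)^{-1}\le e^{x+x^2}$ for $|x|\le1/2$,
$$F(1/128)\le\exp\Big(|\omega|+\frac{m^2\log^4d}{d^2}\sum_{t\ge1}|\omega_t|\Big).$$
Fix $g'\in\mathcal G$. By Fact 7.2 and the triangle inequality, the exponent has subexponential norm in $g$ at most
$$C\rho\log^2d+Cnm^3d^{-4}\log^6d=o(1).$$
Therefore $\sum_ja_j128^{-j}\le2$. As the $a_j$ are nonnegative, it follows that $\sum_{j>\log d}\sqrt{a_j}\,s_0^j\le Cd^{-2}$.

The terms of degree at least $k$ thus contribute at most $C(\rho^{k/2}+d^{-2})$ to $h_B$. ∎

### A.2 Two Tools for Adaptive Designs

Fix $j\ge1$, and put $\tau=\sqrt{j/(m+j)}$ and $\beta=\sqrt{j(m+j)}$. For a tensor-valued polynomial $f(g)$ with Hermite components $f_p$ of degree $p$, define
$$\|f\|_\tau^2=\sum_p\tau^p\,\mathbb E_g\|f_p\|^2.$$
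The matrix $\Delta$ lies in Hermite degree two. So for scalar $f$ of degree at most $2j$,
$$|\mathbb E_gf|\le\|f\|_\tau,\qquad\|\mathbb E_gf\Delta\|_F\le\frac{\sqrt2}{\tau d}\|f\|_\tau,\qquad\|f\|_{L^2}\le d^j\|f\|_\tau.\tag{5}$$
A polynomial $D(g)$ of degree at most $2q$ is a *$\gamma$-multiplier of order $q$* if $\|f\otimes D\|_\tau\le\gamma\|f\|_\tau$ whenever $\deg f\le2j-2q$. Under tensor products, constants multiply and orders add. Applying a linear map that does not depend on $g$ multiplies the constant by at most the norm of the map.

**Lemma 12.** *(a) For every $d\times m$ orthonormal frame $A$, the matrix $A^\top\Delta A$ is a $(9\beta/d)$-multiplier of order $1$.*

*(b) Let $e_1,\dots,e_n$ be adapted to a filtration, each standard Gaussian given the past. Let $D_t(s)=\sum_{q\ge1}s^qD_{t,q}$, where $D_{t,q}$ is a symmetric matrix polynomial that is determined by the past and is a $\gamma_q$-multiplier of order $q$. For $1\le l\le j$, the coefficient $L_l$ of $s^l$ in $\prod_t\ell_{D_t(s)}(e_t)$ satisfies*
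$$\big(\mathbb E\|L_l\|_\tau^2\big)^{1/2}\le\sum_{i\ge1}\ \sum_{q_1+\dots+q_i=l}\binom{n+i-1}i^{1/2}\gamma_{q_1}\cdots\gamma_{q_i}.$$

*Proof.* (a) Let $\xi=A^\top g$. Multiplication by $\xi_a$ equals $\partial_a+\partial_a^*$, where $\partial_a$ differentiates along column $a$ of $A$ and $\partial_a^*$ is its adjoint in Gaussian $L^2$. These operators lower and raise the Hermite degree by one. In $L^2$,
$$\sum_a\|\partial_af_p\|^2\le p\|f_p\|^2,\qquad\|\partial_a^*f_p\|^2=\|f_p\|^2+\|\partial_af_p\|^2.$$
Hence, for $\deg f\le2j$,
$$\|f\otimes\xi\|_\tau^2\le2\big(2j/\tau+\tau(m+2j)\big)\|f\|_\tau^2\le8\beta\|f\|_\tau^2.$$
Apply this twice, and use $A^\top\Delta A=(\xi\xi^\top-I_m)/d$ and $\|I_m\|_F\le\beta$.

(b) Expand each factor by Fact 7.5. In each resulting term, list the orders $q$ of the matrices that occur, first by time and then by tensor position. This gives a composition $(q_1,\dots,q_i)$ of $l$. The terms with a given composition sum to $Z_{n,i}$, where $Z_{0,a}=1_{\{a=0\}}$ and
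$$Z_{t,a}=\sum_{a'\le a}\Lambda_{a-a'}\big(Z_{t-1,a'}\,D_{t,q_{a'+1}}\otimes\dots\otimes D_{t,q_a}\big)(e_t).$$
The maps $\Lambda_{a-a'}$ commute with the Hermite projections in $g$, and they are contractions with orthogonal ranges. Conditioning on the past gives
$$\mathbb E\|Z_{t,a}\|_\tau^2\le\sum_{a'\le a}\gamma_{q_{a'+1}}^2\cdots\gamma_{q_a}^2\,\mathbb E\|Z_{t-1,a'}\|_\tau^2.$$
By induction, $\mathbb E\|Z_{t,a}\|_\tau^2\le\binom{t+a-1}a\gamma_{q_1}^2\cdots\gamma_{q_a}^2$. Sum over compositions using the triangle inequality. ∎

**Lemma 13 (Adaptive Poincaré inequality).** *Let $W$ be standard Gaussian. Observe finitely many values $\langle Q_t,W\rangle+\zeta_t$, where the $\zeta_t$ are fresh standard normals and each $Q_t$ depends on earlier observations and independent auxiliary randomness. Let $\mathcal F$ be generated by the observations and that randomness. Given $\mathcal F$, the vector $W$ is Gaussian with covariance at most the identity. Moreover, for every polynomial $f$,*
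$$\operatorname{Var}\big(\mathbb E[f(W)\mid\mathcal F]\big)\le\mathbb E\big\|\mathbb E[\nabla f(W)\mid\mathcal F]\big\|^2.$$

*Proof.* The observations are linearly independent functionals of the standard Gaussian vector $Z=(W,\zeta_1,\zeta_2,\dots)$. Gram–Schmidt gives predictable orthonormal vectors $u_t$ such that the values $z_t=\langle u_t,Z\rangle$ generate the same filtration $(\mathcal F_t)$. By induction, given $\mathcal F_t$,
$$Z\sim\mathcal N\Big(\sum_{i\le t}z_iu_i,\ I-\sum_{i\le t}u_iu_i^\top\Big).$$
This proves the first claim.

Given $\mathcal F_{t-1}$, the variable $M_t=\mathbb E[f\mid\mathcal F_t]$ is a function of the standard normal $z_t$, with derivative $\langle u_t,\mathbb E[\nabla f\mid\mathcal F_t]\rangle$. Fact 7.1 and conditional Jensen give
$$\mathbb E(M_t-M_{t-1})^2\le\mathbb E\langle u_t,\mathbb E[\nabla f\mid\mathcal F_t]\rangle^2\le\mathbb E\langle u_t,\mathbb E[\nabla f\mid\mathcal F]\rangle^2.$$
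Sum over $t$ and apply Bessel's inequality. ∎

### A.3 Proof of Lemma 10

Condition on a value of $W$ with $\|\sigma W\|_2\le0.1$. The other values contribute at most $e^{-cd}$. Put
$$C_t=A_t^\top(B+\sigma W)A_t,\qquad e_t=C_t^{-1/2}A_t^\top x_t,\qquad D_t=C_t^{-1/2}A_t^\top\Delta A_tC_t^{-1/2}.$$
Expectations below are taken at $s=0$, where $g$ is independent of the observations. The likelihood ratio given $g$ is $L=\prod_t\ell_{sD_t}(e_t)$. Let $L_j$ be its Taylor coefficients, and let $h_j$ be the integral of $\mathbb E[\phi L_j]$ over the retained values of $W$.

**Coefficients.** Apply Lemma 12 with $\gamma_1=36\beta/d$ and $\gamma_q=0$ for $q>1$. This gives
$$\big(\mathbb E\|L_j\|_\tau^2\big)^{1/2}\le b_j:=\Big(\frac{C(n+j)(m+j)}{d^2}\Big)^{j/2},$$
and so $|h_j|\le b_j$ by (5).

Set $K=10(m+\log^4d)$ and $J=\lceil K/\log^2d\rceil$. Since $\theta$ is polynomially small in $d$,
$$(n+J)(m+J)/d^2=o(1),\qquad nK^2/d^2=o(J).$$
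Thus $b_j\le\min(2^{-j},(Cj^2\theta)^{j/2})$ for $1\le j\le J$. Splitting the sum at $j=\log^2d$ gives
$$\sum_{l\le j\le J}|h_j|s^j\le C(s^2\theta)^{l/2}+e^{-c\log^2d}.$$
It remains to show that $\mathbb E|L-\sum_{j\le J}s^jL_j|\le e^{-c\log^2d}$.

**Remainder.** Let $\mathcal B=\{\max_t\|A_t^\top g\|^2>K\}$. A chi-squared tail bound gives $\mathbb P(\mathcal B)\le n2^{m/2}e^{-K/4}\le e^{-K/6}$.

Define $L'$ and its coefficients $L'_j$ by replacing $D_t$ with zero whenever $\|A_t^\top g\|^2>K$. For fixed $g$, the new matrices are predictable and have Frobenius norm at most $8K/d\le88$. Lemma 12(b), applied to constant polynomials, yields
$$\sum_j(2s_0)^{2j}\,\mathbb EL_j'^2\le\big(1-(16s_0K/d)^2\big)^{-n}\le e^{nK^2/d^2}=e^{o(J)}.$$
Hence $\|L'\|_{L^2}\le e^{o(J)}$ and $\|L'-\sum_{j\le J}s^jL_j'\|_{L^2}\le2^{-J}e^{o(J)}$.

Outside $\mathcal B$, we have $L=L'$ and $L_j=L_j'$. Both likelihood ratios have mean one, so
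$$\mathbb EL1_{\mathcal B}=\mathbb EL'1_{\mathcal B}\le e^{o(J)-K/12}.$$
Also, (5) gives $\mathbb E|L_j|1_{\mathcal B}\le d^Je^{-K/12}$ for $j\le J$. Since $J\ge\log^2d$ and $J\log d=o(K)$, these errors sum to at most $e^{-c\log^2d}$. ∎

### A.4 Proof of Lemma 11

Put $l=12k$ and $T=k(l^2+2)$. Write the covariance as $\Sigma=B+\sigma W^*$, where $W^*=W+s\Delta/\sigma$.

**Step 1: a linear simulation.** We run the test on simulated observations. Suppose it requests the frame $A$. Let $\hat W$ be the posterior mean of $W$ given the simulator's past, always computed as if $s=0$. Let $\hat C=A^\top(B+\sigma\hat W)A$ if this matrix has spectrum in $[1/4,1]$, and let $\hat C=I_m$ otherwise. Define
$$\Gamma=2\big(\hat C^{-1/2}A^\top\Sigma A\,\hat C^{-1/2}-I_m\big).$$
With fresh $\zeta_i\sim\mathcal N(0,I_m)$, the simulator observes
$$v_0=\zeta_0,\qquad v_i=\Gamma v_{i-1}+\zeta_i\quad(1\le i\le T+3).$$
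In place of $A^\top x$, it hands the test the vector
$$y=\tfrac12\hat C^{1/2}(v_T+v_{T+1}-v_{T+2}-v_{T+3}).$$

Each observed coordinate is a known affine function of $W^*$ plus fresh standard noise. The experiment is therefore defined for every $W^*$, and Lemma 13 applies at $s=0$. Let $\mathcal F$ be generated by the simulator's full record, and let $\tilde h(s)$ be the acceptance probability averaged over $W$ and $g$.

**Step 2: accuracy of the simulation.** For a stationary scalar autoregression with coefficient $a\in(-1,1)$, the combination $\frac12(v_T+v_{T+1}-v_{T+2}-v_{T+3})$ has variance
$$\frac{4+2a-4a^2-2a^3}{4(1-a^2)}=1+\frac a2.$$
Starting from $v_0=\zeta_0$ lowers this variance by $\frac14(1+a)^2(1-a^2)a^{2T+2}$. Now diagonalize $\Gamma$, and note that $\hat C^{1/2}(I+\Gamma/2)\hat C^{1/2}=A^\top\Sigma A$. If $\|\Gamma\|_2\le d^{-1/(2k)}$, the conditional law of $y$ is within $C\sqrt m\,d^{-T/k}$ of $\mathcal N(0,A^\top\Sigma A)$ in total variation.

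Let $\mathcal E$ be the event that $\|\sigma W^*\|_2>0.1$, or that $\|\Gamma\|_2>d^{-1/(2k)}$ in some round. At $s=0$, Lemma 13 and Fact 7.3 show that
$$\|A^\top(W-\hat W)A\|_2\le3\sqrt m+\log d$$
in all rounds, except with probability $2ne^{-(\log^2d)/2}$. Suppose this holds and $\|\sigma W\|_2\le0.1$. Since $m\le r\le d^{1-4/(3k)}$, the first case in the definition of $\hat C$ always occurs, and
$$\|\Gamma\|_2\le8\sigma(3\sqrt m+\log d)\le d^{-1/(2k)}.$$
So $\mathbb P(\mathcal E)\le e^{-c\log^2d}$ at $s=0$.

For $s\le1/d$ and $\|\Delta\|_F\le2$, the likelihood ratio of $W^*$ and the record, relative to $s=0$, has second moment $\exp(s^2\|\Delta\|_F^2/\sigma^2)\le2$. By Cauchy–Schwarz, the bound on $\mathbb P(\mathcal E)$ persists with a smaller $c$.

Now compare the experiments in which the first $t$ rounds are simulated and the rest are real, for $t=0,\dots,n$. Since $n\sqrt m\le d^2$,
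$$|\tilde h(s)-h_B(s)|\le Cn\sqrt m\,d^{-T/k}+(n+1)\mathbb P(\mathcal E)\le Cd^{-l^2}\qquad(0\le s\le1/d).\tag{6}$$

**Step 3: comparing coefficients.** From here on, expectations are taken at $s=0$. Let $u=\Delta/\sigma$ and $f_j(w)=\mathbb E_g\,\eta_j(w;u)$. The Taylor coefficients of $\tilde h$ are $\tilde h_j=\mathbb E[\phi f_j(W)]$.

The $l$th derivative of the standard Gaussian density along $u$ has $L^1$ norm at most $\sqrt{l!}\,\|u\|^l$. Hence $|\tilde h(s)-\sum_{j<l}\tilde h_js^j|\le C(s\sqrt d)^l$. Together with (6) and Lemma 10, this bounds the polynomial $\sum_{j<l}(h_j-\tilde h_j)s^j$ by $Cd^{-l^2+l/2}$ on $[0,d^{-l}]$. Rescaling to $[0,1]$ and using equivalence of norms on polynomials of degree less than $l$,
$$|h_j-\tilde h_j|\le Cd^{\,lj-l^2+l/2}\le Cd^{-2}\qquad(j<l).\tag{7}$$

**Step 4: removing one degree.** Let $\tilde L_i$ be the coefficient of $s^i$ in the likelihood ratio of the record given $W$ and $g$. For a fixed record, its density $p(w)$ given $W^*=w$ is a Gaussian density evaluated at an affine function of $w$. It therefore has bounded derivatives of every order. Comparing Taylor coefficients in
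$$\mathbb E\,p(W+su)=\mathbb E\big[p(W)e^{s\langle W,u\rangle-s^2\|u\|^2/2}\big]$$
shows that $\mathbb E[\tilde L_i\mid\mathcal F]=\mathbb E[\eta_i(W;u)\mid\mathcal F]$ for every fixed $g$.

For $j\ge1$, we have $\mathbb Ef_j(W)=0$ and $\nabla f_j=\mathbb E_g[u\,\eta_{j-1}]$. Lemma 13, Jensen's inequality and (5) give
$$\tilde h_j^2\le\mathbb E\big\|\mathbb E[\nabla f_j\mid\mathcal F]\big\|_F^2\le\sigma^{-2}\,\mathbb E\big\|\mathbb E_g[\Delta\tilde L_{j-1}]\big\|_F^2\le\frac{Cm}d\,\mathbb E\|\tilde L_{j-1}\|_\tau^2.\tag{8}$$

**Step 5: the remaining degrees.** Condition on $W$ and consider one round. Stack $v=(v_0,\dots,v_{T+3})$, let $S$ be the lower shift matrix of size $T+4$, and put $F=I-S\otimes\Gamma$, with $\Gamma$ evaluated at $s=0$. Then $e=Fv$ is standard Gaussian given the past. At spike strength $s$, the vector $(I-sM)e$ is standard Gaussian instead, where
$$M=\big(S\otimes2\hat C^{-1/2}A^\top\Delta A\,\hat C^{-1/2}\big)F^{-1}$$
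is nilpotent. So this round contributes the factor $\ell_{D(s)}(e)$ to the likelihood ratio, with
$$D(s)=\sum_{q\ge1}s^q\sum_{a+a'=q}M^a(M^\top)^{a'}.$$

Since $F^{-1}=\sum_{i\le T+3}(S\otimes\Gamma)^i$, the linear map $A^\top\Delta A\mapsto M$ has norm at most $\kappa=C(1+\|\sigma W\|_2)^{T+3}$. Multiplying $q$ matrices of size $(T+4)m$ is a linear map on their tensor product, of norm at most $((T+4)m)^{(q-1)/2}$. As $j<12k$, Lemma 12(a) lets us take
$$\gamma_q=C\kappa^q\,m^{(q-1)/2}(\sqrt m/d)^q.$$

In Lemma 12(b), a composition of $j-1$ into $i$ parts now contributes at most
$$C\kappa^{j-1}n^{i/2}m^{(j-1-i)/2}(\sqrt m/d)^{j-1}\le C\kappa^{j-1}\theta^{(j-1)/2},$$
because $m\le n$. The variable $\kappa$ has bounded moments by Fact 7.3, so $\mathbb E\|\tilde L_{j-1}\|_\tau^2\le C\theta^{j-1}$. This also holds for $j=1$, since $\tilde L_0=1$. Substituting into (8) and using (7) proves the lemma. ∎
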